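\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sh}{\operatorname{share}}

\title{Tight Guarantees for Local Dissimilarity Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a Hierarchical Clustering with dissimilarity weights can promise to its worst-off data point. The average point can always receive $\tfrac23$ of its largest possible value, and a maximum cut gives every point $\tfrac12$. We prove that, for arbitrary nonnegative symmetric weights, a single tree gives \emph{every} point $\tfrac23-o(1)$, and that such a tree can be found in deterministic polynomial time. The constant $\tfrac23$ is optimal, and the statement is false for asymmetric weights. The main ingredient is that every weighted graph, once $o(n)$ vertices are set aside, has a bisection in which each vertex keeps at most $\tfrac12+o(1)$ of its weight on its own side. We obtain it by applying the Borsuk--Ulam theorem to a local search that tolerates faults.
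\end{abstract}

\section{Introduction}

Most clustering objectives add up contributions from all data points, so a solution of high value may serve some points very badly. Chatziafratis, Gupta and Lee~\cite{CGL} proved hardness results for two problems that they treat separately. One is Correlation Clustering with a \emph{local} objective~\cite{PM,CGS}, which judges a partition by its worst-off vertex. The other is \emph{Dissimilarity Hierarchical Clustering}, which judges a tree by a sum. Here we put the question behind the first problem to the second: how well can one hierarchy serve all of its points at once?

\subsection{Hierarchical Clustering with Local Objectives}

In Dissimilarity Hierarchical Clustering (HC), the input is a graph $G$ on a set $V$ of $n$ vertices, with weights $w_{uv}=w_{vu}\ge0$ and no loops. The output is a rooted binary tree $T$ with leaf set $V$. Let $|T_{u,v}|$ be the number of leaves below the lowest common ancestor of $u$ and $v$. Building on Dasgupta's cost function~\cite{Das}, Cohen-Addad et al.~\cite{CKMM} proposed to maximize $\sum_{\{u,v\}}w_{uv}|T_{u,v}|$, and showed that average linkage achieves $\tfrac23$ of the trivial upper bound $n\sum w_{uv}$. The approximation ratio was later raised slightly above $\tfrac23$~\cite{CCN} and then to $0.74$~\cite{NYA}, while~\cite{CGL} rules out ratios above $0.9967\ldots$ under the Unique Games Conjecture. These results all concern the sum. Fairness in HC has been studied through the representation of groups in clusters~\cite{Fair} and through the distortion of distances between near neighbours~\cite{MD}, but we know of no work on the contribution of each point to this objective.

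\begin{definition}
Write $w(v,U)=\sum_{u\in U}w_{vu}$ and $d_v=w(v,V)$. The \emph{share} of a vertex $v$ with $d_v>0$ is
\[
\sh_T(v)=\frac{1}{n\,d_v}\sum_{u}w_{vu}|T_{u,v}|\in[0,1].
\]
Isolated vertices have share $1$. \emph{Local-HC} asks for a binary tree maximizing $\min_v\sh_T(v)$.
\end{definition}

Any one vertex can be given share $1$ by splitting it off at the root. A random tree gives each vertex expected share at least $\tfrac23$, which says little about the minimum. On a star, every tree built by repeated bisection leaves some vertex with share $O(1/n)$. The best general bound that we can extract from earlier work is $\tfrac12$, obtained by placing a locally maximum cut at the root, and finding such a cut is $\mathbf{PLS}$-complete~\cite{SY}. Our main result is that the worst-off point can asymptotically be promised as much as the average one.

\begin{theorem}\label{th:main}
There is a deterministic polynomial time algorithm that, given any weighted graph, outputs a binary tree in which every vertex has share at least $\tfrac23-o(1)$. The $o(1)$ term depends on $n$ alone. On the clique, every tree has a vertex of share at most $\tfrac23+\tfrac{2}{3n}$.
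\end{theorem}

The same tree is therefore a $(\tfrac23-o(1))$-approximation for every monotone, degree-one homogeneous function of the individual values $\sum_u w_{vu}|T_{u,v}|$. This covers their minimum (normalized or not), their geometric mean and all their $\ell_p$-norms. Our error term decays very slowly: it is $O(1/\sqrt{\log^* n})$. For regular graphs, a tree with error $n^{-\Omega(1)}$ exists (Remark~\ref{rem:regular}). We do not know whether an error term is needed at all.

Two further results delimit Theorem~\ref{th:main}. First, it cannot be explained by the expected shares of a random tree, since those remain at least $\tfrac23$ when $w_{vu}\neq w_{uv}$ is allowed.

\begin{theorem}\label{th:asym}
There are arbitrarily large instances with asymmetric $0$-$1$ weights on which every binary tree has a vertex of share less than $0.66$.
\end{theorem}

Second, although $\tfrac23$ is the best absolute guarantee, it is not the best approximation ratio.

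\begin{theorem}\label{th:ratio}
For some absolute constant $c>0$, local-HC has a randomized polynomial time $(\tfrac23+c)$-approximation.
\end{theorem}

\subsection{Bisections with Local Guarantees}

To reach $\tfrac23$ by recursive splitting, we want a cut that is balanced and that also cuts about half of the weight of each vertex. Such \emph{external} bisections have a literature of their own. Ferber et al.~\cite{FKNSS} proved F\"uredi's conjecture that almost every graph has a bisection in which all but $o(n)$ vertices have at least half of their neighbours across. Closest to our work, Anastos, Cooley, Kang and Kwan~\cite{ACKK} proved the same for every graph of bounded degree, by running a random local search for constantly many rounds and applying concentration. For general unweighted graphs, Ma and Wu~\cite{MW} find a bisection in which each vertex has $d_v/4-o(d_v)$ neighbours across.

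The conclusion of~\cite{FKNSS,ACKK} fails for stars. In a hierarchy, however, a few vertices can be split off one at a time before the main cut at almost no cost, as in the algorithm of~\cite{CCN}. With this freedom, no assumption on the degrees or the weights is needed.

\begin{theorem}\label{th:bis}
In every weighted graph, one can find in deterministic polynomial time disjoint sets $A,B$ with $|A|=|B|\ge(\tfrac12-o(1))n$, such that each $v\in A\cup B$ has weight at most $(\tfrac12+o(1))d_v$ to its own set.
\end{theorem}

\section{External Bisections for Arbitrary Weights}

This section proves Theorem~\ref{th:bis} in the following form, where the numbers $d_v$ need only be upper bounds on the degrees.

\begin{theorem}\label{th:tech}
For every $\eps\in(0,\tfrac13]$ there is an $n_0(\eps)$ with the following property. Given a weighted graph on $n\ge n_0(\eps)$ vertices and positive numbers $d_v\ge w(v,V)$, there are disjoint sets $A,B$ such that
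\begin{itemize}
\item $|A|=|B|\ge(1-\eps)n/2$;
\item $w(v,U)\le\tfrac12w(v,V)+\eps d_v$ whenever $U\in\{A,B\}$ and $v\in U$.
\end{itemize}
They can be found deterministically in time $c(\eps)$ times a fixed polynomial in the input size. Both $n_0(\eps)$ and $c(\eps)$ are bounded by towers of twos of height $O(\eps^{-2})$.
\end{theorem}

\noindent The proof has three steps. We first simplify the graph so that local search makes almost all vertices content within a constant number of rounds. Since the degrees may span $n$ different scales, a single round can be very sensitive to its input, so we do not rely on concentration to keep the sides balanced. Instead, we show that the search still succeeds if a few coordinates are misread in every round. Finally, we choose the starting state and the misreadings so that the cut stays balanced. This last step is inspired by the proofs that faulty processors cannot reach agreement~\cite{SW,HS}: our vertices are kept from agreeing on which side should be the larger one.

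\paragraph{Parameters:} Let
\[
q=\lceil10/\eps^2\rceil,\qquad\delta=1/q,\qquad R=2^q,\qquad\gamma=\delta/R,\qquad\kappa=\gamma/(8q).
\]
With each integer $N\ge1$ we associate the integers
\[
M=2Nq,\qquad K=\kappa^{-(2N+1)},\qquad k=30q^2K,\qquad g(N)=2k(k+1)M.
\]
Note that $N$ divides $g(N)$. Put $N_1=1$, $N_{i+1}=g(N_i)$ and $n_0=N_{q+1}$. As $g(N)=2^{O(qN)}$, the number $n_0$ is bounded by a tower of height $O(q)$.

\paragraph{Bands, Cells and Layers:} Order the vertices by non-increasing $d_v$. Grouping vertices by scale is standard for cut games~\cite{BCK}. The choice of $N$ below is a variant of Valiant's depth reduction argument~\cite{Val}.

\begin{lemma}\label{lem:dec}
Let $n\ge n_0$. In polynomial time one can find $N\in\{N_1,\dots,N_q\}$, a set $H$ of at most $\delta n$ vertices, a colouring of $V$ with $q$ colours, and numbers $p_{vu}\in\{0,w_{uv}/d_v\}$ that vanish if $u\in H$ or $v\in H$. One can also find three partitions of $V$ into intervals, called \emph{bands}, \emph{cells} and \emph{layers}, each refining the next, with at most $2N$ layers. These objects satisfy:
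\begin{itemize}
\item[a)] $\sum_up_{vu}\le1$ for all $v$, \ $\sum_vp_{vu}\le q$ for all $u$, and $\sum_{v\notin H}\sum_{u\notin H}(w_{uv}/d_v-p_{vu})\le4\delta n$.
\item[b)] If $u,v$ lie in the same band, then $d_u\le Rd_v$ and $d_vp_{vu}=d_up_{uv}$.
\item[c)] If $p_{vu}>0$, then $u$ and $v$ have different colours, the band of $u$ is not later than that of $v$, and $u$ lies either in the cell of $v$ or in an earlier layer.
\item[d)] Every cell with more than $n/g(N)$ vertices is a single band.
\end{itemize}
\end{lemma}

\begin{proof}
Give each ordered pair $(v,u)$, which we call an arc, the \emph{mass} $w_{uv}/d_v$. At most one unit of mass leaves each vertex, so the total is at most $n$. Let $H$ consist of the vertices with incoming mass more than $q$. Then $|H|\le\delta n$. Colour the vertices greedily, each time adding as little monochromatic mass as possible. The monochromatic arcs then have mass at most $\delta n$.

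For a shift $s\in\{0,\dots,q-1\}$, let the bands be the level sets of $\lfloor(\lfloor\log_2d_v\rfloor+s)/q\rfloor$. Within a band the $d_v$ differ by a factor less than $R$. Consider an arc $(v,u)$ with $\lambda=d_v/d_u>1$. Its ends lie in different bands for at most $1+\log_2\lambda\le2\lambda$ shifts, and its mass is $1/\lambda$ times that of $(u,v)$. So, averaged over $s$, the arcs pointing to a later band have mass at most $2\delta n$. Fix a shift achieving this bound.

For $N\le n$, mark the vertices in positions $\lceil in/N\rceil$, $i=1,\dots,N$. Let $\mathcal P_N$ be the partition whose parts are the bands containing a mark and the maximal runs of bands containing none. It has at most $2N$ parts, and each run has fewer than $n/N$ vertices. If $N$ divides $N'$, then $\mathcal P_{N'}$ refines $\mathcal P_N$. Hence, for any arc, there is at most one $i$ for which its ends are together in $\mathcal P_{N_i}$ and apart in $\mathcal P_{N_{i+1}}$. Choose $i\le q$ so that these arcs have mass at most $\delta n$. Take $N=N_i$, let $\mathcal P_{N_i}$ be the layers, and let $\mathcal P_{N_{i+1}}$ be the cells.

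Set $p_{vu}=0$ if the arc touches $H$, is monochromatic, points to a later band, or joins different cells of one layer. Otherwise set $p_{vu}=w_{uv}/d_v$. Within a band only the first two rules apply, and they are symmetric. All four properties follow.
\end{proof}

From now on $N$ is the number given by Lemma~\ref{lem:dec}, and $M,K,k$ are associated with it. We write $L_1,\dots,L_{2N}$ for the layers in order, allowing empty ones, and set
\[
m=g(N),\qquad f=\frac{2(k+1)n}{m}=\frac{n}{kM}.
\]
A \emph{state} is a vector $x\in\{\pm1\}^V$. The \emph{field} and the \emph{regret} at $v$ are
\[
h_v(x)=\sum_up_{vu}x_u,\qquad r_v(x)=\max\{0,\ x_vh_v(x)-\delta\}\in[0,1],
\]
and we write $r(S,x)=\sum_{v\in S}r_v(x)$.

\begin{lemma}\label{lem:main}
There is a state $x$ with $r(V,x)\le2\delta n$ and $|\sum_vx_v|\le\delta n$. It can be found within the time bound of Theorem~\ref{th:tech}.
\end{lemma}

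\noindent Theorem~\ref{th:tech} will follow from Lemma~\ref{lem:main} by Markov's inequality. To prove the lemma, we describe the local search and establish three facts about it.

\paragraph{The Local Search:} Call a cell \emph{small} if it has at most $n/m$ vertices, and \emph{large} otherwise. An \emph{atom} is either a small cell or a single vertex of a large cell. As $n\ge m$, every atom has at most $n/m$ vertices. Group the atoms into $M$ \emph{classes} by layer and colour, counting small cells as having the first colour. By Lemma~\ref{lem:dec}c, $p_{vu}=0$ whenever $u,v$ lie in different atoms of one class.

For a vertex $v$ in a band $Q$, let $D_Q=\max_{u\in Q}d_u$ and
\[
\psi_v(x)=\frac{d_v}{D_Q}\,x_v\Big(\frac12\sum_{u\in Q}p_{vu}x_u+\sum_{u\notin Q}p_{vu}x_u\Big)\in[-1,1].
\]
The symmetry in Lemma~\ref{lem:dec}b shows that
\begin{equation}\label{eq:flip}
\text{flipping $x_v$ lowers }\sum_{u\in Q}\psi_u\text{ by exactly }2\,\frac{d_v}{D_Q}\,x_vh_v(x).
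\end{equation}
To \emph{repair} an atom $S$, go through the bands meeting $S$ in order. In each band $Q$, keep flipping the first vertex of $S\cap Q$ with positive regret until there is none. By~\eqref{eq:flip}, this takes at most $|Q|/\gamma$ flips. Fields do not depend on later bands, so at the end all vertices of $S$ have regret $0$.

An atom $S$ is \emph{unstable} in $x$ if $r(S,x)>\delta|S|$. For a class $C$, let $F_C(x)$ be the state obtained by repairing all unstable atoms of $C$. These repairs do not interact. The map $F_C$ is computable in time polynomial in the input size and $1/\gamma$, and $F_C(-x)=-F_C(x)$.

We measure progress as follows. Put $\phi_v=r_v$ for $v$ in a small cell and $\phi_v=\psi_v$ for $v$ in a large cell, and let
\[
\Psi(x)=\sum_{j=1}^{2N}\kappa^j\sum_{v\in L_j}\phi_v(x)\in[-n,n].
\]
Flipping $x_u$ changes $\phi_u$ by at most $2$ and any other $\phi_v$ by at most $2p_{vu}$. Thus one flip moves the vector $(\phi_v)_v$ by at most $4q$ in $\ell_1$-norm, and changes $\Psi$ by at most $4q\kappa\le1$.

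\begin{definition}
A state $x'$ is a \emph{faulty $C$-update} of $x$ if there is a union $E$ of atoms, containing at most $f$ vertices, with the following property: for every atom $S$, some state $y^S$ agrees with $x$ outside $E$ and satisfies $x'|_S=F_C(y^S)|_S$.

Let $C_0,C_1,\dots$ list the $M$ classes cyclically. A \emph{faulty run} is a sequence $x^0,\dots,x^{kM}$ in which each $x^{t+1}$ is a faulty $C_t$-update of $x^t$. Its \emph{checkpoints} are the $k$ states $x^0,x^M,\dots,x^{(k-1)M}$.
\end{definition}

\begin{lemma}\label{lem:step}
Let $x'$ be a faulty $C$-update of $x$. Call an atom $S$ of $C$ \emph{active} if it is disjoint from $E$ and unstable in $y^S$, and let $\mu$ be the total size of the active atoms. Viewing $C$ as a set of vertices:
\begin{itemize}
\item[a)] $x$ and $x'$ differ in at most $\mu+f$ coordinates;
\item[b)] $r(C,x)\le\delta|C|+\mu+3qf$;
\item[c)] $\Psi(x')\le\Psi(x)-\mu/K+2f$.
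\end{itemize}
\end{lemma}

\begin{proof}
If $S$ is disjoint from $E$, then $y^S|_S=x|_S$. So only $E$ and the active atoms can change, which proves (a).

Let $e(S)=2\sum_{v\in S}\sum_{u\in E}p_{vu}$. By Lemma~\ref{lem:dec}a, $\sum_Se(S)\le2qf$. If $S$ is disjoint from $E$, then altering a state on $E$ changes the fields on $S$, and hence the regrets on $S$, by at most $e(S)$ in total. An inactive atom of $C$ that is disjoint from $E$ therefore has $r(S,x)\le\delta|S|+e(S)$. The other atoms of $C$ contain at most $\mu+f$ vertices. This proves (b).

For (c), let $L_j$ be the layer containing $C$. Starting from $x$, give the active atoms their values in $x'$, one atom at a time. The fields on one atom are unaffected by the other replacements. We claim that replacing $S$ lowers $\sum_{v\in L_j}\phi_v$ by at least $\gamma|S|-2e(S)$. By Lemma~\ref{lem:dec}c, only the terms in the cell of $S$ change. There are two cases:
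\begin{itemize}
\item $S$ is a small cell. In $y^S$ its regret exceeds $\delta|S|$ before the repair and is $0$ afterwards. With the values of $x$ on $E$, its regret is thus at least $\delta|S|-e(S)$ before and at most $e(S)$ afterwards.
\item $S=\{v\}$ lies in a large cell, which is a band $Q$. Then $x_vh_v(y^S)>2\delta$, so $x_vh_v(x)>2\delta-e(S)$. By~\eqref{eq:flip} and $1/R\le d_v/D_Q\le1$, the decrease is at least $\gamma-2e(S)$.
\end{itemize}
Earlier layers are unaffected, and the terms $\phi_v$ of later layers change by at most $4q\mu$ in total. Hence these replacements increase $\Psi$ by at most
\[
-\kappa^j(\gamma\mu-4qf)+4q\kappa^{j+1}\mu=-\tfrac12\kappa^j\gamma\mu+4q\kappa^jf\le-\mu/K+f.
\]
At most $f$ further flips, all in $E$, lead to $x'$. Each adds at most $1$ to $\Psi$.
\end{proof}

\begin{lemma}\label{lem:run}
Every faulty run has a checkpoint $x$ with $r(V,x)\le2\delta n$.
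\end{lemma}

\begin{proof}
Let $\mu_t$ be the value of $\mu$ in the update of $x^t$. By Lemma~\ref{lem:step}c, $\sum_t\mu_t\le K(2n+2kMf)=4Kn$. Divide the updates into $k$ consecutive blocks of length $M$. Some block $I$ satisfies
\[
\nu:=\sum_{t\in I}(\mu_t+f)\le5Kn/k.
\]
Let $x$ be the checkpoint at which $I$ begins, and let $U$ be the set of coordinates that change at some time during $I$. Lemma~\ref{lem:step}a gives $|U|\le\nu$. Each vertex $v$ belongs to $C_t$ for exactly one $t\in I$, and for this $t$,
\[
r_v(x)\le r_v(x^t)+\mathbf 1[v\in U]+2\sum_{u\in U}p_{vu}.
\]
Summing over $v$ and using Lemma~\ref{lem:step}b,
\[
r(V,x)\le\delta n+3q\nu+(1+2q)\nu\le\delta n+30qKn/k=2\delta n.\qedhere
\]
\end{proof}

We have no control over which checkpoint is the good one, so we balance all of them. We use the Borsuk--Ulam theorem~\cite{Mat} in the following form: every continuous odd map from the boundary of $[-1,1]^{k+1}$ to $\R^k$ has a zero. The staggered grids in the proof are a device of Kolmogorov and Ostrand from dimension theory~\cite{Ost}.

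\begin{lemma}\label{lem:BU}
There is a faulty run in which every checkpoint $x$ satisfies $|\sum_vx_v|\le2f$.
\end{lemma}

\begin{proof}
Pack the atoms into \emph{pieces}, closing a piece as soon as it has at least $n/m$ vertices. This partitions $V$ into pieces $P_1,\dots,P_m$, some possibly empty, each of size at most $2n/m$.

Let $s_t=(5m)^{-t-1}$, so that $\sum_{t\ge0}s_t\le\tfrac14$. For $1\le i\le m$, define $\rho_{t,i}:\R^{k+1}\to\R^{k+1}$ by applying to each coordinate the function
\[
a\mapsto\operatorname{sgn}(a)\,s_t\Big\lfloor\frac{|a|}{s_t}+\frac{i}{2m}\Big\rfloor.
\]
This function is odd and moves its argument by at most $s_t$. It jumps only at the points $\pm s_t(j-\frac{i}{2m})$ with $j=1,2,\dots$. For fixed $t$, as $i$, $j$ and the sign vary, these points are distinct multiples of $s_t/(2m)$. Now consider the box
\[
\Box_t(\theta)=\{\theta':\|\theta'-\theta\|_\infty\le s_{t+1}\}.
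\]
Its sides have length less than $s_t/(2m)$, so each coordinate range contains at most one jump point. Consequently, all but at most $k+1$ of the maps $\rho_{t,1},\dots,\rho_{t,m}$ are constant on $\Box_t(\theta)$.

For each $\theta\in\R^{k+1}$ we define a sequence of states. On $P_i$, all entries of $x^0(\theta)$ equal the sign of the first nonzero coordinate of $\rho_{0,i}(\theta)$, or $+1$ if there is none. In later rounds, each piece simulates the past from its own rounding of $\theta$:
\begin{equation}\label{eq:rec}
x^{t+1}(\theta)\big|_{P_i}=F_{C_t}\Big(x^t\big(\rho_{t+1,i}(\theta)\big)\Big)\Big|_{P_i}.
\end{equation}
For every $t$, the restriction $x^t(\theta)|_{P_i}$ depends only on $\rho_{t,i}(\theta)$. This gives the key property:
\begin{equation}\label{eq:box}
\text{the states $x^t(\theta')$, $\theta'\in\Box_t(\theta)$, all agree outside a union $E_t(\theta)$ of at most $k+1$ pieces.}
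\end{equation}
The set $E_t(\theta)$ has at most $f$ vertices, and every $\rho_{t+1,i}(\theta)$ lies in $\Box_t(\theta)$. So for every $\theta$, the sequence $x^0(\theta),\dots,x^{kM}(\theta)$ is a faulty run. Moreover, since the maps $\rho_{t,i}$ and $F_C$ are odd, induction on $t$ shows that $x^t(-\theta)=-x^t(\theta)$ whenever $\|\theta\|_\infty>s_0+\dots+s_t$.

Let $b_t(\theta)$ be the average of $\sum_vx^t_v(\theta')$ over $\theta'\in\Box_t(\theta)$. As a moving average of a bounded measurable function, $b_t$ is continuous. It is odd on the boundary of $[-1,1]^{k+1}$, because there the box contains only points of norm at least $\tfrac34$. The Borsuk--Ulam theorem gives a boundary point $\theta$ with
\[
b_0(\theta)=b_M(\theta)=\dots=b_{(k-1)M}(\theta)=0.
\]
By~\eqref{eq:box}, $\sum_vx^t_v(\theta)$ is within $2f$ of $b_t(\theta)$. The run defined by this $\theta$ is as required.
\end{proof}

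\begin{proof}[Proof of Lemma~\ref{lem:main}]
\textbf{Existence:} Apply Lemma~\ref{lem:run} to the run of Lemma~\ref{lem:BU}, and note that $2f\le\delta n$.

\textbf{Algorithm:} For $t\le kM$, all jump points are multiples of $\sigma=s_{kM}/(2m)$. Every run defined by a point of $[-1,1]^{k+1}$ is therefore also defined by a point of this cube whose coordinates are multiples of $\sigma/2$. Try all such points, compute their runs from~\eqref{eq:rec}, and test every checkpoint. This takes $m^{O(k^2M)}$ evaluations of the maps $F_C$. Since $k,M\le m\le n_0$, this number is bounded by a tower of height $O(q)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:tech} and~\ref{th:bis}]
Take the state $x$ of Lemma~\ref{lem:main}. For $v\notin H$, let
\[
z_v=\max\Big\{0,\ \frac{x_v}{d_v}\sum_{u\notin H}w_{uv}x_u\Big\}\le r_v(x)+\delta+\sum_{u\notin H}\Big(\frac{w_{uv}}{d_v}-p_{vu}\Big).
\]
By Lemma~\ref{lem:dec}a, $\sum_vz_v\le7\delta n$. Set aside $H$ and the at most $3.5\,\delta n/\eps$ vertices with $z_v>2\eps$. The weight from a remaining vertex $v$ to remaining vertices of the same sign is at most
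\[
\tfrac12\sum_{u\notin H}w_{uv}(1+x_ux_v)\le\tfrac12w(v,V)+\eps d_v.
\]
Each sign had at least $(1-\delta)n/2$ vertices, so it retains at least $n/2-5\delta n/\eps\ge(1-\eps)n/2$. Trimming the larger side gives $A$ and $B$, and proves Theorem~\ref{th:tech}.

For Theorem~\ref{th:bis}, let $d_v$ be the degree of $v$, or $1$ if $v$ is isolated (in which case there is nothing to prove for $v$). Take $\eps=\Theta(1/\sqrt{\log^*n})$, with a constant large enough that $n_0(\eps)$ and $c(\eps)$ are at most $\log n$.
\end{proof}

\begin{remark}
For unweighted graphs, the factor $\tfrac12+o(1)$ in Theorem~\ref{th:bis} can be replaced by exactly $\tfrac12$. Vertices of degree below $1/(2\eps)$ already satisfy this, by integrality. Let $\eps\le\tfrac1{16}$, and set aside each vertex independently with probability $\sqrt\eps$. A vertex with more than $d_v/2$ neighbours on its side loses in expectation at least $\sqrt\eps\,d_v/2\ge\max\{2\eps d_v,1/(4\sqrt\eps)\}$ of them. By Chebyshev's inequality, it loses fewer than $\eps d_v$ with probability at most $16\sqrt\eps$. Set such vertices aside too, and trim the larger side. In expectation this removes $O(\sqrt\eps\,n)$ vertices.
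\end{remark}

\section{Guarantees for Local Dissimilarity Hierarchical Clustering}

We now return to trees, and $d_v$ is again the degree of $v$ in $G$. To \emph{peel} a set $Z$ from a cluster $U$ means to split off the vertices of $Z$ one at a time, leaving the cluster $U\setminus Z$. Every pair in $U$ that meets $Z$ then has $|T_{u,v}|\ge|U\setminus Z|$. We also use Dasgupta's identity~\cite{Das}: in every binary tree with $n\ge2$ leaves,
\begin{equation}\label{eq:clique}
\text{the average of $|T_{u,v}|$ over all pairs $u\ne v$ is }\tfrac23(n+1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bound for the clique is immediate from~\eqref{eq:clique}. For the algorithm, let $\eps\le\tfrac13$ and $\ell=\lceil\log_4(1/\eps)\rceil$, and suppose that $n\ge3^\ell n_0(\eps)$. The only cluster of level $0$ is $V$. Given a cluster $U$ of level $i<\ell$, apply Theorem~\ref{th:tech} to $G[U]$, using the original degrees $d_v$ (and $1$ for isolated vertices of $G$). Peel $U\setminus(A\cup B)$, then split $A$ from $B$, and make these two sets clusters of level $i+1$. Every cluster of level $i$ has size at least $(\frac{1-\eps}2)^in\ge n_0(\eps)$, so the theorem applies. Below level $\ell$, complete the tree arbitrarily.

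Fix a vertex $v$ with $d_v>0$. Let $a_i=w(v,U)/d_v$ if $v$ lies in a cluster $U$ of level $i$, and $a_i=0$ if it was peeled earlier. The sequence $a_i$ is non-increasing, with $a_0=1$ and $a_{i+1}\le a_i/2+\eps$. Hence $a_i\le2^{-i}+2\eps$. An edge $uv$ counted in $a_i$ but not in $a_{i+1}$ either meets the set peeled at level $i$ or joins $A$ to $B$. In both cases,
\[
|T_{u,v}|\ge|A\cup B|\ge(1-\eps)^{i+1}2^{-i}n\ge(2^{-i}-\eps)n.
\]
It follows that
\begin{align*}
\sh_T(v)&\ge\sum_{i=0}^{\ell-1}(a_i-a_{i+1})2^{-i}-\eps
=1-\sum_{i=1}^{\ell-1}a_i2^{-i}-a_\ell2^{1-\ell}-\eps\\
&\ge1-\sum_{i=1}^{\ell-1}4^{-i}-2\cdot4^{-\ell}-3\eps\ \ge\ \tfrac23-4\eps.
\end{align*}
Choosing $\eps=\Theta(1/\sqrt{\log^*n})$ as before meets the condition on $n$ and gives polynomial running time.
\end{proof}

\begin{remark}\label{rem:regular}
Suppose that all degrees lie within a factor $R$ of each other, and use this $R$ in place of $2^q$. Lemma~\ref{lem:dec} then holds with $N=1$ and with $V$ as the only band, cell and layer. The rest of the proof needs only $n\ge g(1)$, which is polynomial in $R/\eps$. So for constant $R$, some tree has all shares at least $\tfrac23-n^{-\Omega(1)}$.
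\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:asym}]
Let $n$ be a large multiple of $6$. Take the disjoint union of a clique on $n/2$ vertices and $n/6$ directed triangles. In a triangle, each vertex has weight $1$ to its successor and no other outgoing weight. Suppose that all shares in $T$ are at least $0.66$.

Let $X$ be the smallest cluster of $T$ with at least $0.66n$ leaves, and let $A,B$ be its children. Of any two vertices of a triangle, one is the successor of the other. If both were in $A$, or both in $B$, the predecessor would have share below $0.66$. So each of $A$ and $B$ contains at most $n/6$ triangle vertices. Let them contain $an$ and $bn$ clique vertices respectively, with $a\ge b\ge0$. Then $|X|\le(\tfrac13+a+b)n$, and hence $0.32\le a+b\le\tfrac12$.

We average over the clique vertices $v\in A$. For a clique vertex $u\in B$, we have $|T_{u,v}|=|X|$. For pairs of clique vertices in $A$, apply~\eqref{eq:clique} to the tree that $T$ induces on them. This shows that their average $|T_{u,v}|$ is at most $(\tfrac16+\tfrac23a)n+1$. The average of $1-\sh_T(v)$ is therefore at least $\Lambda(a,b)-O(1/n)$, where
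\[
\Lambda(a,b)=2b\big(\tfrac23-a-b\big)+2a\big(\tfrac56-\tfrac23a\big).
\]
The function $\Lambda$ is concave, so its minimum over the feasible quadrilateral is attained at a corner. The corners are $(0.16,0.16)$, $(0.32,0)$, $(\tfrac14,\tfrac14)$ and $(\tfrac12,0)$, with values $0.3434\ldots$, $0.3968$, $\tfrac5{12}$ and $\tfrac12$. All exceed $0.34$, a contradiction for large $n$.
\end{proof}

For the last proof we use the Max-Cut algorithm of Goemans and Williamson~\cite{GW}. If a graph of total weight at most $W$ has a cut leaving weight at most $\beta W$ uncut, for a constant $\beta>0$, then the algorithm leaves expected weight $O(\sqrt\beta\,W)$ uncut. The plan of peeling first and cutting next is that of~\cite{CCN}.

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
Let $\eta>0$ be a small absolute constant, and let $T^*$ be an optimal tree, with minimum share $\mathrm{OPT}$. Instances of bounded size are solved exactly. Otherwise we return the better of two trees, one for each of the following cases.
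\begin{itemize}
\item $\mathrm{OPT}<1-\eta^9$. For large $n$, the tree of Theorem~\ref{th:main} achieves a ratio of at least $\tfrac23+\tfrac12\eta^9$.

\item $\mathrm{OPT}\ge1-\eta^9$. Give each edge the weight $\omega_{uv}=w_{uv}/d_u+w_{uv}/d_v$. These weights sum to at most $n$, and
\[
\sum_{\{u,v\}}\omega_{uv}\big(1-|T^*_{u,v}|/n\big)=\sum_v\big(1-\sh_{T^*}(v)\big)\le\eta^9n.
\]
Let $H$ be the set of vertices of $\omega$-degree above $1/\eta$, so $|H|\le2\eta n$. Let $X$ be the smallest cluster of $T^*$ with more than $(1-\eta^5)n$ leaves. The edges lying inside a child of $X$ have total $\omega$-weight at most $\eta^4n$. The same bound holds for the edges of $G-H$ that meet $V\setminus X$. Thus $G-H$ has a cut leaving $\omega$-weight at most $2\eta^4n$ uncut. By repeating the Max-Cut algorithm, we find with high probability a cut leaving $O(\eta^2n)$ uncut.

Only $O(\eta n)$ vertices $v$ of $G-H$ have uncut $w$-weight above $\eta d_v$. Peel them together with $H$, and split the rest along the cut (or arbitrarily, if one side is now empty). Every vertex has at least a $1-\eta$ fraction of its weight on pairs with $|T_{u,v}|\ge(1-O(\eta))n$. All shares are therefore $1-O(\eta)$, which is at least $\tfrac34$ for small $\eta$.
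\end{itemize}
In both cases the ratio is at least $\tfrac23+\tfrac12\eta^9$.
\end{proof}

\end{document}
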